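# Path Decomposition beyond the Ring: A Complexity Dichotomy for Optical Networks of Fixed Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshelevich and Zhang introduced the problem of splitting an optical network into line systems and routing demands over them with as few transparent sections as possible. They gave a 3/2-approximation for a ring of core nodes, each with one access node, where demands join access nodes. We determine how far this result can be improved when the ring is replaced by a subdivision of any fixed connected multigraph $H$, with the same access structure.

Our main result is a lower bound. If $H$ has $K_4$ or the doubled triangle as a minor, the problem is strongly NP-hard. These are the only obstructions: for every other fixed $H$, the ring included, we find an optimal solution in polynomial time. We also show that a ring with two extra links is polynomial, while a ring with three is NP-hard. Finally, every fixed $H$ admits a polynomial-time approximation scheme.

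## 1 Introduction

In a line-based optical network the links are grouped into paths called *line systems*. A signal travels along a line system for free, but it needs an O-E-O (*optical-electrical-optical*) conversion to move to another one. Anshelevich and Zhang [1] asked for the line systems and routes that minimize the resulting cost. They paid particular attention to rings, the usual topology of metro-area networks. For rings they gave a 3/2-approximation when no demand is repeated, and an exact algorithm when the demand at each node is bounded.

This leaves two questions. How far can the ratio 3/2 be lowered? And how much can be added to a ring before the problem becomes hard? In this paper we answer both for networks whose core has a fixed shape.

**Our Model.** We use the model of [1]. The input is a simple undirected network with $n$ nodes and a list of $K$ unit demands, with repetitions allowed. A *configuration* of a node is a matching on its incident links. Following matched links partitions the network into line systems. The configurations are *feasible* if they create no closed loop and no line system that has the same node twice in its interior. A route is a simple path, and it has a *conversion* at each interior node where its two links are not matched to each other. Its number of *transparent sections* is one more than its number of conversions. We choose feasible configurations and routes to minimize the total number of transparent sections.

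Let $H$ be a fixed connected loopless multigraph. An *$H$-network* has a *core*, which is a subdivision of $H$, and one *access node* of degree one attached to each core node. Every demand joins two distinct access nodes. The rings of [1] are the case where $H$ is a pair of parallel edges.

The *doubled triangle* $D$ has three vertices and two parallel edges between each pair. When taking minors we keep parallel edges. Constants in $O(\cdot)$ depend only on $H$.

**Our Results.** Three proofs are deferred to the Appendix.

- In Section 3 we show that if $H$ has a $K_4$ or $D$ minor, the problem on $H$-networks is strongly NP-hard. In particular, it is hard on planar networks of degree at most 3 with only $n+2$ links, where each demand has a constant number of possible routes.
- In Section 4.1 we solve the problem exactly in polynomial time for every other fixed $H$. This lowers the ratio for rings from 3/2 to 1, for arbitrary demands. We also show that a ring remains polynomial with two extra links between core nodes, and is NP-hard with three.
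- In Section 4.2 we give a $(1+\varepsilon)$-approximation for every fixed $H$ and $\varepsilon>0$. For the hard shapes, no such scheme is also polynomial in $1/\varepsilon$ unless P = NP.

**Related Work.** For general networks, [1] gives an $O(\log n)$-approximation and rules out constant ratios below 2. McGregor and Shepherd [6] later proved a nearly logarithmic inapproximability bound. These lower bounds use networks with an unbounded number of independent cycles. For given routes, [1] solves networks of degree at most 3 exactly. We know of no earlier hardness result for a fixed shape, and of no improvement on the ring results of [1].

Several of our tools come from elsewhere. The three configurations of a ring node, and the use of heavy demands to force configurations, are from [1]. The quantity $\Delta$ of Section 2 is the one that defines the Djoković–Winkler relation on the edges of a graph [2, 9]. Our exact algorithm uses the minimum cut method of Picard and Ratliff [7], with ordered labels encoded as in Ishikawa [5]. Our two obstructions, in their simple-graph form, also characterize the graphs of *largeur d'arborescence* at most two (see [3]).

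## 2 Counting Conversions

Give two links at a common node distance 0 if they are matched and 1 otherwise. Let $\delta$ be the resulting shortest-path distance on links.

**Lemma 1.** *For feasible configurations, the fewest conversions on a route between two access nodes is the $\delta$-distance between their links.*

We identify each end of a demand with its core node. The vertices of $H$ are *branch nodes*, and the other core nodes are *inner nodes*. The path that replaces an edge of $H$ is a *span*. Each span has a *tail* (end 0) and a *head* (end 1).

An inner node is *forward* if its access link is matched to its link toward the head. It is *backward* if its access link is matched to its link toward the tail. It is *through* if its two core links are matched. An inner node with no matched pair can be made forward without losing feasibility or raising the cost, so we consider only these three types. Forward and backward nodes are called *cuts*.

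The $m_e$ cuts of a span $e$ divide it into *segments*, numbered $0,\dots,m_e$ from the tail. The *level* $a(u)$ of an inner node $u$ is the number of cuts before it, plus one if $u$ is forward. The *skeleton* of a solution consists of the numbers $m_e$ and the configurations of the branch nodes. The skeleton determines feasibility, since a line system crosses a whole span exactly when that span has no cut. It also determines the distance $\delta_{ef}(a,b)$ from segment $a$ of $e$ to segment $b$ of $f$.

By Lemma 1, a demand between inner nodes $u$ on $e$ and $v$ on $f$ needs
$$\delta_{ef}(a(u),a(v))+[u\text{ is through}]+[v\text{ is through}] \tag{1}$$
conversions. For a branch node we use its access link in place of a segment and omit the bracket.

A path can leave a span only at an end. Hence for $e\ne f$ there are integers $\alpha_{ij}$ such that
$$\delta_{ef}(a,b)=\min\{\alpha_{00}+a+b,\ \alpha_{01}+a-b,\ \alpha_{10}-a+b,\ \alpha_{11}-a-b\}. \tag{2}$$
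Term $ij$ corresponds to using end $i$ of $e$ and end $j$ of $f$. Similarly, there is an integer $\alpha\ge m_e$ such that for $a\le b$,
$$\delta_{ee}(a,b)=\min\{b-a,\ \alpha+a-b\}. \tag{3}$$

It helps to compare $\delta$ with a continuous metric. Let $X$ be $H$ with each edge $e$ made into an interval of length $m_e+1$, and let $d$ be the distance in $X$. We place the $x$th cut of $e$ at coordinate $x$. For points $x$ on $e$ and $y$ on $f\neq e$, let $g_{ij}(x,y)$ be the length of the walk that follows $e$ from $x$ to end $i$, takes a shortest path to end $j$ of $f$, and follows $f$ to $y$. Then $d(x,y)=\min_{ij}g_{ij}(x,y)$.

If no links were matched at branch nodes, $\delta$ would be the distance in $X$ between midpoints of segments. There are only $O(1)$ matched pairs at branch nodes. Therefore, if $a=x+O(1)$ and $b=y+O(1)$,
$$\text{term } ij \text{ of (2) equals } g_{ij}(x,y)+O(1). \tag{4}$$
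Likewise, the two terms of (3) are within $O(1)$ of the lengths of the direct path and of the walk through both ends of $e$.

If $q$ is the $x$th cut of $e$ and $q'$ is the $y$th cut of $f$, define
$$\Delta(q,q')=\delta_{ef}(x,y)-\delta_{ef}(x-1,y)-\delta_{ef}(x,y-1)+\delta_{ef}(x-1,y-1).$$
We say that two cuts *attract* if $\Delta<0$ and *repel* if $\Delta>0$.

**Lemma 2.** *Let $e\ne f$. If each of the four distances defining $\Delta$ is attained by term 00 or term 11, then*
$$\Delta=-2\max\{0,\,1-|x+y-\kappa|\},\qquad \kappa=1+(\alpha_{11}-\alpha_{00})/2.$$
*If each is attained by term 01 or term 10, then*
$$\Delta=2\max\{0,\,1-|x-y-\kappa'|\},\qquad \kappa'=(\alpha_{10}-\alpha_{01})/2.$$

*Proof.* Up to an additive constant, the distance is $-|a+b-\kappa+1|$ in the first case and $-|a-b-\kappa'|$ in the second. Now use $|t+1|-2|t|+|t-1|=2\max\{0,1-|t|\}$. □

## 3 The Lower Bound

Throughout this section $H$ has a $K_4$ or $D$ minor. We reduce from unweighted Max Cut, which is NP-hard [4]. Let $\Gamma$ be a graph with vertices $1,\dots,\nu$ and $\mu\ge1$ edges.

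The idea is to make every inner node a cut, so that its only choice is between forward and backward. A cut interacts with the cuts that lie opposite to it on certain cycles. Passing to the opposite point is a reflection, and composing two reflections with different centers gives a translation. We use one such translation to lay out an arbitrarily large array of rows and columns on only four spans.

### 3.1 The Network

Let $h=\lambda\mu$, where $\lambda$ is a sufficiently large even constant, and let $L=10(\nu+1)h$. The constants in $O(\cdot)$ below do not depend on $\lambda$.

Let $Y$ be one of the two minors that $H$ contains. We direct its edges and give them lengths as follows.

- If $Y=D$, the vertices are $U,V,W$. Edges $P_1,P_2$ run from $U$ to $V$ and edges $P_3,P_4$ run from $U$ to $W$, all of length $L$. Edges $Q,Q'$ run from $V$ to $W$ and have length $2h$.
- If $Y=K_4$, the vertices are $U,U',V,W$. Edges $P_1=UV$ and $P_3=U'W$ have length $L+h$. Edges $P_2=U'V$ and $P_4=UW$ have length $L$. Edges $Q=VW$ and $UU'$ have length $h$.

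Choose disjoint trees in $H$ that represent the vertices of $Y$, and six edges of $H$ that represent its edges. The tree edges remain single links. Each of the six edges receives as many inner nodes as its length in $Y$. Every other edge of $H$ receives $10L$ inner nodes. We write $P(x)$ for the $x$th inner node of a span $P$. The first and last inner nodes of a span are its *gates*.

The demands fall into $O(1)$ classes, ordered by priority. Working upward from the lowest class, we repeat each demand of the next class $n$ times the total number of demands in all lower classes. A route has fewer than $n$ conversions, so an optimal solution minimizes the costs of the classes lexicographically. The total number of demands remains polynomial.

The highest class has one demand between every two consecutive inner nodes of every span.

**Lemma 3.** *The highest class has minimum cost exactly when every inner node is a cut, every first gate is forward, and every last gate is backward. All such configurations are feasible.*

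*Proof.* Consider a subdivided span, which has $r\ge 9$ inner nodes. Suppose it has at least four cuts. The direct route from $P(x)$ to $P(x+1)$ has
$$[P(x)\text{ is not forward}]+[P(x+1)\text{ is not backward}] \tag{5}$$
conversions. Any other route passes through at least two cuts, so the direct route is optimal. The sum of (5) over $x$ is at least $r-2$, with equality exactly under the stated conditions.

If the span has at most three cuts, then at least $r-5$ nodes other than gates are through. Each causes two conversions, and $2(r-5)>r-2$.

Finally, every cycle of the core contains a subdivided span. Under the stated conditions no line system can therefore contain a cycle. □

From now on we assume the conditions of Lemma 3. Give an inner node *spin* $s=1$ if it is forward and $s=0$ if it is backward. The level of $P(x)$ is then $x-1+s$. The spans with $10L$ inner nodes are too long to provide shortcuts, and the trees have $O(1)$ links. Hence (4) holds for the six chosen spans with $g_{ij}$ computed in $Y$.

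We next remove the influence of the branch nodes. Each pair of gates forms a class with one demand. The distances between gates depend only on the branch configurations, so these classes force the lexicographically smallest vector of gate distances. We compute this vector by trying all $O(1)$ branch configurations. Every level on a span lies between the levels of its gates. For such levels, (2) holds with constants $\alpha_{ij}$ obtained from the gate distances, and we use these constants from now on. They are known to the reduction and do not depend on the spins.

We make one parity adjustment. Among the gate classes, put the two first gates of $P_3,P_4$ first and their two last gates second. Let $d_0$ and $d_1$ be the distances so forced. If these spans have $r_3$ and $r_4$ inner nodes, then for this pair of spans
$$\alpha_{11}-\alpha_{00}=r_3+r_4+d_1-d_0.$$
Under any branch configurations, these two gate distances are at most $2h+O(1)$. The paths attaining them do not run the length of $P_4$, so adding an inner node to $P_4$ changes neither $d_0$ nor $d_1$. We add one if necessary to make $\alpha_{11}-\alpha_{00}$ odd.

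### 3.2 Attracting and Repelling Pairs

We first find attracting pairs on the four long spans.

**Lemma 4.** *There are computable integers $c_{12},c_{34}=L+O(1)$ and $c_{23},c_{41},c_{13}=L+h+O(1)$ with the following property. For each of these five pairs $ij$ and for $h/10\le x,y\le L-h/10$, the nodes $P_i(x)$ and $P_j(y)$ attract if $x+y=c_{ij}$. For $ij=34$ they also attract if $x+y=c_{34}+1$.*

*Proof.* Let $\ell_i$ be the length of $P_i$ in $Y$. Let $d_{\rm tail}$ and $d_{\rm head}$ be the distances in $Y$ between the tails and between the heads of $P_i,P_j$. We have $g_{00}=g_{11}$ exactly when
$$x+y=(\ell_i+\ell_j+d_{\rm head}-d_{\rm tail})/2.$$
For both choices of $Y$, the right side is $L$ for the pairs 12 and 34, and $L+h$ for the pairs 23, 41 and 13.

Next,
$$g_{01}-g_{00}=d(\text{tail of }P_i,\ \text{head of }P_j)+\ell_j-d_{\rm tail}-2y\ \ge\ 2(L-y).$$
Indeed, if the tails coincide, the first three terms sum to $2\ell_j\ge2L$. Otherwise $Y=K_4$ and they sum to $(2L+h)-h$. Symmetrically, $g_{10}-g_{00}\ge2(L-x)$.

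Both differences are at least $h/5$, so by (4) the first case of Lemma 2 applies. Take $c_{ij}=\lfloor\kappa\rfloor$. For $ij=34$ the parity adjustment gives $\kappa=c_{34}+1/2$, which proves the last claim. □

The short spans supply repelling pairs. A *chain* is a sequence of distinct inner nodes in which each consecutive pair attracts or repels. In all pairs that we use, Lemma 2 gives $|\Delta|\in\{1,2\}$.

**Lemma 5.** *We can compute $\mu$ disjoint chains, called twists, each containing exactly one repelling consecutive pair. Twist $k$ joins $P_1(x_k)$ to $P_1(x'_k)$, where $x_k=h/2+O(\mu)$ and $x'_k=3h/2+O(\mu)$. Its other nodes lie on $Q$ or $Q'$, on $P_3$ at index $h/2+O(\mu)$, or on $P_4$ at index $L-h/2+O(\mu)$.*

*Proof.* The following table lists $g_{ij}(x,y)$ for $x$ on the first span and $y$ on the second.

| $Y$ | spans | $g_{00}$ | $g_{01}$ | $g_{10}$ | $g_{11}$ | base point |
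|---|---|---|---|---|---|---|
| both | $P_3,Q$ | $L+x+y$ | $L+2h+x-y$ | $L+2h-x+y$ | $L+2h-x-y$ | $(h/2,h/2)$ |
| $D$ | $Q,Q'$ | $x+y$ | $4h+x-y$ | $4h-x+y$ | $4h-x-y$ | $(h/2,3h/2)$ |
| $D$ | $P_1,Q'$ | $L+x+y$ | $L+2h+x-y$ | $L-x+y$ | $L+4h-x-y$ | $(h/2,3h/2)$ |
| $K_4$ | $P_1,Q$ | $L+h+x+y$ | $L+h+x-y$ | $L+h-x+y$ | $L+3h-x-y$ | $(h/2,h/2)$ |

At each base point two terms tie, and the other two are larger by at least $h$. The tied terms are 00 and 11 in the first two rows, and 01 and 10 in the last two. By (4), Lemma 2 applies to all indices within $O(\mu)$ of the base point. The first two rows thus give attracting pairs with a fixed value of $x+y$, and the last two give repelling pairs with a fixed value of $x-y$. Each fixed value is within $O(1)$ of its value at the base point.

For $k=1,\dots,\mu$, start at $P_3(h/2+k)$ and move to its partner on $Q$. If $Y=D$, move on to the partner on $Q'$. Then move to the repelling partner on $P_1$, and call it $P_1(x_k)$. Extend the chain at its other end by Lemma 4, through $P_4(c_{34}-h/2-k)$ to $P_1(x'_k)$, where $x'_k=h/2+k+c_{41}-c_{34}$.

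Each step is an injective map of indices, and the ranges of the $x_k$ and the $x'_k$ are disjoint. The chains are therefore disjoint. □

### 3.3 Encoding Max Cut

Let
$$\tau=c_{23}-c_{12}+c_{41}-c_{34}=2h+O(1).$$
The $2\mu$ numbers $x_k,x'_k$ are distinct and lie in $\{1,\dots,\tau\}$. For each such number $x$, Lemma 4 gives the attracting chain
$$P_1(x),\ \ P_2(c_{12}-x),\ \ P_3(x+c_{23}-c_{12}),\ \ P_4(c_{41}-x-\tau),\ \ P_1(x+\tau).$$
We repeat this pattern until it reaches $P_1(x+\nu\tau)$, and call the result *column $x$*.

For each vertex $j$ of $\Gamma$, take the $\tau$ consecutive nodes $P_3(c_{13}-j\tau-i)$ for $i=1,\dots,\tau$. Two neighbors $P_3(y)$ and $P_3(y+1)$ both attract $P_4(c_{34}-y)$. Inserting these nodes of $P_4$ gives an attracting chain, which we call *row $j$*. Every column can be joined to every row: the node $P_1(x+j\tau)$ of column $x$ attracts the node $P_3(c_{13}-j\tau-x)$ of row $j$.

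Since $(\nu+1)\tau\le0.3L$, all these indices lie in the range required by Lemma 4. We check that the chains are disjoint.

- On each span, different columns use different residues modulo $\tau$.
- Columns use indices at least $3h/2-O(\mu)$ on $P_3$ and at most $L-3h/2+O(\mu)$ on $P_4$. So they meet the twists only in their starting nodes.
- Rows use indices above $L/2$ on $P_3$ and below $L/2$ on $P_4$. Columns and twists do the opposite.
- Different rows use disjoint intervals.

Suppose the $k$th edge of $\Gamma$ joins $j$ and $j'$. Its *wire* starts in row $j$, steps to $P_1(x_k+j\tau)$, and follows column $x_k$ back to its start. It then crosses twist $k$, follows column $x'_k$ to $P_1(x'_k+j'\tau)$, and steps to row $j'$. The interiors of the wires are disjoint from one another and from the rows. Each wire has exactly one repelling pair.

Call an attracting pair *violated* if its spins differ, and a repelling pair *violated* if its spins agree. Counting consecutive pairs only, let
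$$E=(\mu+1)\cdot\#\{\text{violated pairs in rows}\}+\#\{\text{violated pairs in wires}\}.$$

**Lemma 6.** *The minimum of $E$ over all spins is $\mu-\mathrm{maxcut}(\Gamma)$.*

*Proof.* If the ends of a wire have different spins, its interior spins can be chosen with no violation. If they have equal spins, one violation is necessary and sufficient. Thus $E\le\mu$ is achievable, and at a minimum every row has a single spin. The row spins define a partition of $\Gamma$, and the best value of $E$ for that partition is the number of uncut edges. □

It remains to express $E$ by demands of the lowest class. By (1), a demand between cuts with spins $s$ and $t$ costs $\Delta st$ plus a known affine function of $s,t$. The coefficients of $s$ and $t$ lie in $\{-1,0,1\}$. We have
$$[s\ne t]=s+t-2st,\qquad [s=t]=1-s-t+2st.$$
Hence $2/|\Delta|$ copies of the demand cost the violation indicator of the pair, plus a known affine function with integer coefficients. We add this many copies for each pair in a wire, and $\mu+1$ times as many for each pair in a row.

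We cancel the linear terms as follows. By (5), a demand between $P(i)$ and $P(i+1)$ has $1-s_i+s_{i+1}$ conversions. One such demand for every $i<x$ costs a constant plus $s_x$, because the spins of the gates are fixed. One for every $i\ge x$ costs a constant minus $s_x$. Polynomially many such demands cancel every linear term.

The lowest class now costs $E$ plus a known constant, and the higher classes leave all spins that occur in $E$ free. By Lemma 6, the optimal cost determines $\mathrm{maxcut}(\Gamma)$. This cost is an integer of at most $nK$, and both $n$ and $K$ are polynomial in the size of $\Gamma$. We have proved the following.

**Theorem 1.** *If the fixed multigraph $H$ has a $K_4$ or $D$ minor, then minimizing the number of transparent sections on $H$-networks is strongly NP-hard. It has no fully polynomial-time approximation scheme unless P = NP.*

The access nodes at branch nodes carry no demand and can be deleted. For $H=K_4$ this leaves a planar network of degree at most 3 with $n+2$ links.

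## 4 Matching Algorithms

### 4.1 An Optimal Solution for All Other Shapes

Suppose now that $H$ has neither minor. Two cuts can still repel. We show, however, that after setting aside $O(1)$ cuts, a change of variables removes all repulsion.

Fix a skeleton and its metric graph $X$. A point of $X$ is *singular* if it is a vertex, or if shortest paths from it to some vertex leave in both directions. All other points are *regular*. For a vertex $w$ and a point $x$ on an edge $e$, the distances to $w$ through the two ends of $e$ differ by $2|x-x_w|$, where $x_w$ is a singular point of the closed edge. There are therefore $O(1)$ singular points. They divide $X$ into open intervals, which we call *pieces*. On a piece, the direction toward each vertex is constant.

Two regular points $x,y$ are *antipodal* if they are joined by two shortest paths that leave $x$ in different directions and reach $y$ from different directions. The next lemma is the only place where we use the excluded minors.

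**Lemma 7.** *If $H$ has no $K_4$ or $D$ minor, we can efficiently orient the pieces so that any two antipodal points are directed into the same one of their two paths.*

**Lemma 8.** *For every skeleton we can efficiently find a set $S$ of $O(1)$ cuts, and signs $\sigma(q)=\pm1$ for the other cuts, such that for all distinct $q,q'\notin S$:*

1. *$\sigma(q)=\sigma(q')$ if $q$ and $q'$ are consecutive cuts of a span;*
2. *$\sigma(q)\sigma(q')\Delta(q,q')\le0$.*

*Proof.* Let $c$ be a large constant. Let $S$ contain the cuts within distance $c$ of a singular point of their closed edge. For any other cut $q$, set $\sigma(q)=1$ if its piece is oriented toward the head, and $\sigma(q)=-1$ otherwise. Consecutive cuts outside $S$ lie in the same piece, which gives the first property.

Let $q,q'\notin S$ lie at $x$ on $e$ and $y$ on $f$, and suppose $\Delta\ne0$. First let $e\ne f$. Any two of the values $g_{ij}(x,y)$ whose subscripts differ in one place are more than $2c$ apart.

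If the smallest value is $g_{00}$ or $g_{11}$, then $g_{01}$ and $g_{10}$ exceed it by more than $2c$. By (4) and Lemma 2, we get $\Delta<0$ and $g_{00}-g_{11}=O(1)$. Move $y$ by $O(1)$ to make $g_{00}=g_{11}$. For large $c$, it stays in its piece and these two values remain the smallest. The points are now antipodal, with one path through both tails and the other through both heads. Lemma 7 gives $\sigma(q)=\sigma(q')$.

If the smallest value is $g_{01}$ or $g_{10}$, the same argument gives $\Delta>0$ and $\sigma(q)=-\sigma(q')$.

Finally let $e=f$ and $x<y$. Expression (3) is concave in $b-a$. So $\Delta>0$, and its two terms are within $O(1)$ of each other. Moving $y$ by $O(1)$ again gives an antipodal pair, one of whose paths is the interval from $x$ to $y$. Both points are directed into this interval, or both away from it. Hence $\sigma(q)=-\sigma(q')$. □

**The Algorithm.** We enumerate all feasible skeletons and, for each, the locations and types of the cuts in $S$. There are $n^{O(1)}$ choices. We place the remaining cuts by one minimum cut computation.

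On a span with $r$ inner nodes, give a cut at the $k$th node *position* $2k-1$ if it is forward and $2k$ if it is backward. Let the binary variable $z_{q,t}$ indicate that cut $q$ has position at most $t$. The valid placements are exactly the solutions of
$$z_{q,0}=0,\qquad z_{q,2r}=1,\qquad z_{q,t}\le z_{q,t+1},\qquad z_{q',2k}\le z_{q,2k-2},$$
where $q'$ is the cut after $q$ and $1\le k\le r$.

The indicator that node $k$ is through equals $1-\sum_q(z_{q,2k}-z_{q,2k-2})$, summed over the cuts of its span. The level of node $k$ is at least $i$ exactly when $z_{q,2k-1}=1$ for the $i$th cut $q$. By telescoping, $\delta_{ef}(a,b)$ is an affine function of the indicators $[a\ge i]$ and $[b\ge j]$, plus
$$\sum_{i,j}\Delta(q_i,q'_j)\,[a\ge i]\,[b\ge j],$$
where $q_i$ and $q'_j$ range over the cuts of $e$ and $f$. By (1), the total cost is therefore a quadratic polynomial in $z$. Demands with an end at a branch node contribute only affine terms.

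A product of two variables of the same cut equals the one with the smaller index, so it is linear. The coefficient of a product belonging to distinct cuts $q,q'$ is a nonnegative multiple of $\Delta(q,q')$.

Substitute the guessed values for the cuts in $S$. Replace $z_{q,t}$ by its complement whenever $\sigma(q)=-1$. By Lemma 8, every quadratic coefficient is now nonpositive, and every constraint on two free variables still has the form $z\le z'$. We enforce such a constraint by a large multiple of $z(1-z')$, whose quadratic coefficient is also nonpositive. Constraints on one variable are enforced by linear penalties.

A quadratic polynomial in binary variables with nonpositive quadratic coefficients can be minimized by one minimum cut computation [7]. We return the best valid solution over all guesses, and route the demands by Lemma 1.

**Theorem 2.** *If the fixed multigraph $H$ has no $K_4$ or $D$ minor, an optimal solution on $H$-networks can be found in polynomial time. In particular this holds for rings with arbitrary demands between access nodes.*

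**Corollary 1.** *The problem is polynomial on ring networks with at most two extra links between core nodes, and strongly NP-hard with three.*

*Proof.* If there are at most two extra links and they do not cross, the shape is outerplanar and has at most three independent cycles. It has no $K_4$ minor, and no $D$ minor since $D$ has four independent cycles.

If two extra links cross, contract them in $X$. They carry no cuts and distances change by $O(1)$, so (4) and the proof of Lemma 8 remain valid. The contracted graph consists of four parallel edges. Lemma 7 applies to it, and the algorithm is unchanged.

For three links, let $H$ be a hexagon with its three long diagonals. Contracting the diagonals gives $D$. The construction of Section 3 leaves the contracted edges as single links, so it produces a ring with three extra links. □

### 4.2 An Approximation Scheme for Every Shape

Theorem 1 cannot be strengthened to rule out a constant ratio greater than 1. The reason is that each span can be divided into $O(1/\varepsilon)$ intervals such that little is lost by routing all demands between two intervals alike.

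**Theorem 3.** *For every fixed $H$ and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation on $H$-networks can be found in time $2^{O(1/\varepsilon^2)}n^{O(1/\varepsilon)}K^{O(1)}$.*

## 5 Variations and Open Problems

**Dependence on the Shape.** The exponent in Theorem 2 grows with $H$. We do not know whether a running time of $f(H)(n+K)^{c}$ is possible with an absolute constant $c$.

**Larger Access Networks.** Following [1], we attach one access node to each core node. Theorem 1 also holds when arbitrary trees may be attached, since this only enlarges the class of instances. Our exact algorithm uses the linear order on the positions of a cut, and we have not extended it to that setting.

## References

1. E. Anshelevich and L. Zhang. Path decomposition under a new cost measure with applications to optical network design. In *Proceedings of ESA*, 2004. Journal version in *ACM Transactions on Algorithms*, 4(1), 2008.
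2. D. Ž. Djoković. Distance-preserving subgraphs of hypercubes. *Journal of Combinatorial Theory, Series B*, 14:263–267, 1973.
3. M. Eisenberg-Nagy, M. Laurent, and A. Varvitsiotis. Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope. arXiv:1205.2040, 2012.
4. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.
5. H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25:1333–1336, 2003.
6. A. McGregor and F. B. Shepherd. Island hopping and path colouring with applications to WDM network design. In *Proceedings of SODA*, 2007.
7. J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.
8. W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.
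9. P. Winkler. Isometric embedding in products of complete graphs. *Discrete Applied Mathematics*, 7:221–225, 1984.

## Appendix

**Proof of Lemma 1.** Every route gives a sequence of links whose length is its number of conversions. Conversely, take a shortest sequence of links, with as few links as possible. Its links are distinct. No three consecutive links share a node: at most one of the two pairs would be matched, so the middle link could be dropped. The sequence is therefore a walk.

If the walk visits a node twice, remove the part between the two visits. This creates at most one conversion. It also removes at least one, at those visits or between them, since otherwise a line system would pass through the node twice. Repeating this step gives a simple route of no greater cost. □

**Proof of Lemma 7.** Two shortest paths that leave a regular point in different directions have no common vertex. Hence the two paths of an antipodal pair form a cycle, which lies in one block of $H$. Shortest paths between points of a block stay in that block. We orient bridges arbitrarily and treat each remaining block $B$ separately.

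Since $B$ has no $K_4$ minor, its Tutte decomposition [8] consists of cycles and bonds. We regard each real edge of a bond as a separate cycle of length two. The decomposition is then a tree whose nodes alternate between *polygons* and *hinges*, with the following properties.

- A hinge is a pair of vertices, and it is adjacent to at least three polygons.
- A polygon is a cycle consisting of real edges of $B$ and, for each adjacent hinge, a virtual edge joining its two vertices. Every edge of $B$ lies in exactly one polygon.
- Removing a hinge from the tree divides the real edges into subgraphs called its *branches*. Any two branches meet exactly in the hinge. Each contains a path between the two vertices of the hinge.
- $B$ is obtained from any polygon by replacing each virtual edge with the other branches at its hinge. The inserted graphs are disjoint apart from vertices of the polygon.

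No polygon has three hinges. Otherwise we could replace three virtual edges by two internally disjoint paths each, and any further virtual edges by one path each. This gives a $D$ minor.

If a polygon has two hinges, deleting its virtual edges leaves two disjoint paths, which we call its *rails*. A rail may be a single vertex. Choose a *top* vertex in each hinge so that, in every such polygon, one rail joins the two tops. This is possible because the decomposition is a tree. Also choose a *base* vertex in each polygon.

A regular point $x$ *splits* a hinge if the two vertices of the hinge lie in different directions from $x$. We orient $x$ toward the top of a hinge that it splits. If it splits none, we orient it toward the base of its polygon. We first show that this rule is well defined. It is then constant on each piece.

Let $x$ lie in polygon $R$ and split a hinge $\eta$. Take shortest paths from $x$ to the two vertices of $\eta$. They have no common vertex. Let $\eta_1,\dots,\eta_k=\eta$ be the hinges on the tree path from $R$ to $\eta$. Each of our two paths must meet every $\eta_i$, so each contains exactly one vertex of it. In particular, $x$ splits $\eta_1$.

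Consider the part of one path between its vertex $u$ of $\eta_i$ and its vertex $w$ of $\eta_{i+1}$. If $u=w$, this part is a one-vertex rail of the polygon between these hinges. Otherwise $u\notin\eta_{i+1}$ and $w\notin\eta_i$, and no interior vertex of this part lies in either hinge. It therefore cannot lie in a graph inserted for one of the two virtual edges, and again it is a rail. It follows that the tops of $\eta_1$ and $\eta$ lie in the same direction from $x$.

The shortest paths from $x$ to the vertices of $\eta_1$ together form a path $Z$ in the branch at $\eta_1$ that contains $R$. That branch is a series composition along $R$. So $Z$ contains all real edges of $R$ and visits the vertices of $R$ in order. If $R$ has a second hinge, both of its vertices lie on the same side of $x$ along $Z$, and $x$ does not split it. Thus all hinges split by $x$ lead to the same $\eta_1$, and their tops lie in the same direction. The rule is well defined.

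Now let $x,y$ be antipodal. If they lie in different polygons, take a hinge between these polygons in the tree. Each of the two paths contains exactly one of its vertices. Both points split this hinge, so both are directed into the path that contains its top.

Suppose instead that $x$ and $y$ lie in the same polygon $R$. If $x$ split a hinge, then $y$ would lie on the path $Z$ above. It would be interior to a shortest path starting at $x$, so the distance from $x$ would increase on one side of $y$. This is impossible, since shortest paths from $x$ reach $y$ from both sides. Hence $x$ splits no hinge, and by symmetry neither does $y$. The cycle formed by their two paths uses a real edge of $R$, so it contains every vertex of $R$. Both points are directed into the path that contains the base of $R$. □

**Proof of Theorem 3.** For given routes we can find optimal feasible configurations in polynomial time. We enumerate the branch configurations and the set of spans that contain a cut, which together determine feasibility. The number of conversions is a sum of independent terms, one for each node. On a span without cuts every inner node is through. On any other span we try each inner node as a required cut and give the rest their cheapest types. It therefore suffices to list routings, one of which is nearly optimal.

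Let $\theta=\varepsilon/16$ and fix an optimal solution. On each span $e$, divide the levels into a lower half, those at most $m_e/2$, and an upper half. The *near end* of a level is the tail in the lower half and the head in the upper half. Divide each half into $O(1/\theta)$ intervals of at most $\lfloor\theta m_e\rfloor+1$ levels. The inner nodes with levels in one interval are consecutive, and we call them a *cell*. The *representative* of a cell is the level in its interval closest to the near end. Each branch node is a cell by itself.

The *kind* of a route records the directions in which it leaves its two terminals and the spans it traverses between them. There are $O(1)$ kinds for each pair of cells. For cells in the same half of the same span we use the direct route, which is optimal by (3). For every other pair of cells we use the kind that is cheapest for their representatives.

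We compare this kind with an optimal route for a demand, keeping the optimal configurations. The brackets in (1) are the same for all kinds. Move one terminal, on span $e$, from its representative to its true level, a distance $t\le\theta m_e$. A kind that leaves toward the near end becomes more expensive by $t$, and any other kind becomes cheaper by $t$. Thus we lose nothing if the optimal route leaves toward the near end, and at most $2\theta m_e$ otherwise.

In the second case, suppose first that the other terminal is not an inner node of $e$. Then the optimal route runs to the far end of $e$ and has at least $m_e/2$ conversions. If both terminals are inner nodes of $e$, the optimal route is the direct one. We lose something only if the chosen kind is not direct. By (3) the representatives are then at least $m_e/2$ apart, so the optimal route has at least $(1/2-2\theta)m_e\ge m_e/4$ conversions.

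The loss at each terminal is therefore at most $8\theta$ times the optimal cost of the demand. The whole routing costs at most $1+\varepsilon$ times the optimum.

There are $n^{O(1/\varepsilon)}$ ways to divide the spans into cells, and $2^{O(1/\varepsilon^2)}$ ways to assign kinds to pairs of cells. We try them all and keep the cheapest solution. □
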